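# Exact Incremental Centroid Summarization in Near-Linear Time for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid-based extractive summarization returns the $k$ sentence representations closest to their mean. When representations arrive one at a time, both the mean and the candidates change at every step. The CoverSumm algorithm of Basu Roy Chowdhury et al. (2024) maintains the summary exactly, but its running time depends on an expansion constant that can be exponential in the dimension $D$. We remove this dependence. Our algorithm, WalkSumm, is always exact. On $n$ i.i.d. points from **any** distribution with $L$-bit coordinates, it uses $\tilde O(nkD^2+nD^8)$ expected arithmetic operations, where $\tilde O$ hides a fixed power of $L+\log(nD)$. The proof bounds the number of regions visited by an arbitrary random walk in terms of the number that meet a two-dimensional plane. We also revisit CoverSumm's bounds of $O(D\log n)$ searches and reservoir size $O(k)$. For densities that are regular at the mean and $D\ge3$, we improve them to a number of searches independent of $n$ and size $k+30$. For general distributions, we show that no algorithm with a single reservoir attains both.

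## 1 Introduction

Extractive opinion summarization selects a few sentences to represent a collection of reviews. CentroidRank (Radev et al., 2004) selects the sentences whose representations are nearest to the centroid. Review collections grow, and recomputing this summary after each of $n$ arrivals takes quadratic time.

Basu Roy Chowdhury et al. (2024) proposed CoverSumm for this task. It keeps a reservoir of candidates and refills it from a cover tree when the centroid has moved too far. For bounded i.i.d. data, their analysis states that the summaries are exact, that there are $O(D\log n)$ refills, called reservoir searches, and that the reservoir eventually has size $O(k)$. The stated total time is $O(n\log n)$. The last two bounds treat the expansion constant of the data as fixed. Without such an assumption, we know of no earlier bound of the form $n^{2-\Omega(1)}\mathrm{poly}(D)$, even for $k=1$ and coordinates with $O(\log n)$ bits.

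In this paper, we obtain a near-linear bound for all distributions at finite precision. CoverSumm relies on the convergence of the centroid. We rely on the fact that the running sum is a random walk. Such a walk explores space at most at the rate of a two-dimensional object, and two-dimensional sections of Voronoi diagrams have linear complexity in every ambient dimension. Our contributions are:

- We prove a covering bound for random walks with arbitrary bounded integer steps (Proposition 1).
- We use it to maintain exact summaries in $\tilde O(nkD^2+nD^8)$ expected operations, with no assumption on density, expansion or intrinsic dimension (Theorem 1).
- For regular densities in dimension at least three, we reduce the number of searches from $O(D\log n)$ to a constant depending only on the distribution and $k$, with reservoir size $k+30$ at all times (Proposition 6).
- We show that a single small reservoir can require almost linearly many searches. We also show that adversarial streams require almost quadratic time under the Orthogonal Vectors Hypothesis (Propositions 7 and 8).

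## 2 Preliminaries & Background

### 2.1 Problem Formulation

Points $x_1,\dots,x_n\in\mathbb R^D$ arrive in order. After step $t$ we must output the list $\mathbf S_t$ of the $\min(k,t)$ points nearest to $\mu_t=\frac1t\sum_{i\le t}x_i$. Ties go to the earlier point. We take $n\ge2$ as known; otherwise, restart whenever the stream length doubles.

Except in Propositions 6 and 7, coordinates are integers in $[-2^L,2^L]$. After scaling, this includes every fixed-point or floating-point format. Put $\Lambda=L+\log_2(nD)$. The notation $\tilde O$ hides a factor $C\Lambda^C$ with $C$ absolute. We count exact operations on rationals. All numbers have $\mathrm{poly}(D,\Lambda)$ bits, so the bit complexity is larger only by such a factor.

**Linearization.** Let $q_t=\sum_{j\le t}(1,x_j)\in\mathbb Z^{D+1}$, and define affine functions on $\mathbb R^{D+1}$ by

$$f_i(t,S)=n\left(t\|x_i\|^2-2\langle x_i,S\rangle\right)+i. \tag{1}$$

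At integer points their values are distinct integers, because they differ modulo $n$. Also $f_i(q_t)=nt(\|x_i-\mu_t\|^2-\|\mu_t\|^2)+i$. Hence $\mathbf S_t$ lists the smallest of $f_1(q_t),\dots,f_t(q_t)$.

### 2.2 Nearest Neighbour Data Structures

**Cover Trees** (Beygelzimer et al., 2006; Elkin & Kurlin, 2023). The bounds for their operations are polynomial in an expansion constant. This constant is exponential in $D$ even for large uniform samples from a cube.

**Minimization Diagrams.** The minimization diagram of a family of affine functions partitions space according to which function is smallest. We use the following result.

**Fact 1** (Kaplan et al., 2011). *Put $r\ge2$ affine functions on $\mathbb R^2$, in general position, in a uniformly random order. The overlay of the minimization diagrams of all $r$ prefixes has expected complexity $O(r\log r)$.*

### 2.3 Baselines

**Brute Force.** Scanning all points at each step takes $O(n^2D)$ operations.

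**Single Reservoir.** An algorithm of this type with *capacity* $c$ holds at most $c$ points in its reservoir after each step, including $\mathbf S_t$. It may drop points and admit the arriving point freely. Admitting any other point requires a *search*. CoverSumm follows this scheme.

## 3 Reservoir Tree based Summarization (WalkSumm)

We first state the probabilistic result behind the algorithm. Take $r\ge2$ of the functions (1), put them in some order, and rename them $f_1,\dots,f_r$. Define the *gaps*

$$g_j(y)=f_j(y)-\min_{i<j}f_i(y),\qquad 2\le j\le r .$$

For points $y,z$ at which no gap vanishes, put

$$\delta_r(y,z)=\max_{2\le j\le r}\left|\ln\frac{g_j(y)}{g_j(z)}\right|$$

if all corresponding gaps have equal signs, and $\delta_r(y,z)=\infty$ otherwise. This satisfies the triangle inequality.

**Proposition 1 (Covering the walk).** *Fix the $r$ functions and an integer point $z_0$ with $\|z_0\|_\infty\le n2^L$. Let $(z_t)$ be a random walk from $z_0$ with i.i.d. steps in $\mathbb Z^{D+1}\cap[-2^L,2^L]^{D+1}$. Order the functions uniformly at random, independently of the walk. For $0<\epsilon\le1/10$, the set $\{z_0,\dots,z_{n-1}\}$ can be partitioned into sets of $\delta_r$-diameter at most $10\epsilon$, whose expected number is*

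$$O\!\left(rD\,\epsilon^{-2}\Lambda^4\,(\Lambda+\ln(1/\epsilon))^2\right).$$

The bound is linear in $r$ and quadratic in $1/\epsilon$ in every dimension. The proof is in Appendix A.1.

**Outline.** A *block* is a dyadic interval of arrival times. When the last point of a block arrives, we start a tree of nested reservoirs for that block. The tree finds the smallest function of the block at a query point. Nodes are created when first needed and then kept. Set

$$m=\lceil40(D+2)\ln n\rceil,\quad h=\lceil\log_2n\rceil,\quad K=mh,\quad \beta=\frac1{8(D+2)K},$$

and let $\kappa(g)=\lfloor\log_{1+\beta}|g|\rfloor$.

Order the $N$ functions of the block uniformly at random and rename them $f_1,\dots,f_N$. Each node stores a *leader* and a *reservoir* $\mathcal R$. The root has leader $1$ and reservoir $\{2,\dots,N\}$. A node is a leaf if $|\mathcal R|\le m$. Otherwise its *sample* $Q$ consists of the first $m$ elements of $\mathcal R$, and it has its own independent uniform shifts $\omega_1,\dots,\omega_m\in\{0,\dots,K-1\}$.

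```
Algorithm 1: BlockMinimum(q)
  V ← root
  while V is not a leaf:
      i ← leader of V
      for e = 1, ..., m:
          j ← e-th element of the sample of V
          g ← f_j(q) − f_i(q)
          key[e] ← (sign g, ⌊(κ(g) + ω_e)/K⌋)
          if g < 0: i ← j
      if V has no child labelled key:
          create it, with leader i and reservoir ReservoirSearch(V, q, i)
      V ← the child labelled key
  return the minimizer at q among the leader and the reservoir of V
```

**Reservoir Search.** Suppose a query $p$ creates a child with leader $i$. For each $j$ with $f_j(p)>f_i(p)$, define the affine function

$$\phi_j=\frac{f_j-f_i}{f_j(p)-f_i(p)} .$$

Let $J$ index a linearly independent set of these functions, so that $|J|\le D+2$. The triple $(p,i,J)$ *certifies* $j$ if either $j=i$, or $f_j(p)>f_i(p)$ and $\phi_j=\sum_{l\in J}\lambda_l\phi_l$ with all $|\lambda_l|\le2$. The search finds $J\subseteq Q\setminus\{i\}$ for which all of $Q$ is certified. It returns the uncertified elements of the parent's reservoir.

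Such a $J$ is an approximate barycentric spanner (Awerbuch & Kleinberg, 2008). To find one, start with any basis among $\{\phi_l:l\in Q\setminus\{i\}\}$. While some sample function has a coefficient exceeding $2$ in absolute value, exchange it with the corresponding basis element.

Each exchange doubles the volume spanned by the basis, at least, and updates the coefficient table in $O(mD)$ operations. Each $\phi_l$ is an integer vector of norm $2^{O(\Lambda)}$ divided by an integer of size $2^{O(\Lambda)}$. The volume therefore stays between $2^{-O(D\Lambda)}$ and $2^{O(D\Lambda)}$, and there are $O(D\Lambda)$ exchanges. Testing one further element takes $O(D^2)$ operations. Thus a search of a reservoir of size $\ell>m$ costs $\tilde O(\ell D^2)$.

**WalkSumm Algorithm.** At step $t$, split $\{1,\dots,t\}$ into at most $h+1$ blocks. Query each at $q_t$ and place it in a heap ordered by its minimum. Then repeat $\min(k,t)$ times:

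1. Remove the best block $B$ and output its minimizer.
2. Split the rest of $B$ into at most $h$ blocks, query them at $q_t$, and insert them into the heap.

This makes $O(k\log n)$ queries per step, and at most one to any block.

### 3.1 Theoretical Analysis

We prove exactness first, and then bound the reservoir sizes, the number of searches and the running time.

**Proposition 2 (Correctness of reservoir search).** *Suppose a node was created with the triple $(p,i,J)$, which certifies $j\ne i$. Then $f_j(q)>f_i(q)$ for every query $q$ reaching that node.*

*Proof.* At the parent, $p$ and $q$ have the same key, so they have the same running leaders. Their $m$ differences $g$ agree within a factor $(1+\beta)^K\le e^{1/(8(D+2))}$.

For $l\in Q\setminus\{i\}$, the value $f_l-f_i$ is a sum of absolute values of these differences. The sum has one term for each change of leader after $l$, and a term for $l$ itself if $l$ did not take the lead. The same terms occur at $p$ and at $q$. Hence $|\phi_l(q)-1|\le1/(4(D+2))$.

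Evaluating $\phi_j=\sum_l\lambda_l\phi_l$ at $p$ gives $\sum_l\lambda_l=1$. Therefore $\phi_j(q)\ge1-2|J|/(4(D+2))\ge1/2$. ∎

**Proposition 3 (Exact nearest neighbours).** *The difference computed for element $j$ in Algorithm 1 is the gap $g_j(q)$. WalkSumm outputs $\mathbf S_t$ at every step, for every stream and all random choices.*

*Proof.* Each search removes the whole sample, so the descent terminates and examines elements in increasing order. When $j$ is examined, every element of $\{2,\dots,j-1\}$ has been examined or discarded. By Proposition 2, an element discarded without being examined is beaten at $q$ by an earlier leader. So the running leader minimizes $f_i(q)$ over $i<j$.

The same argument at the leaf shows that the block minimum is returned. The blocks in the heap always partition the points not yet output, which proves the last claim. ∎

In particular, the sequence of queries sent to a block depends only on the stream. Call a block's tree *balanced* if every internal node, with reservoir size $\ell$ say, satisfies three conditions:

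- its depth is less than $h$;
- its children have reservoirs of size at most $\ell/2$;
- its sample lies in the first $3KN/\ell$ positions.

**Proposition 4 (Reservoir sizes).** *For every stream and every block that is queried, the final tree is balanced with probability at least $1-n^{-20}$.*

The proof is in Appendix A.2. Balance makes descents short. The next result shows that descents rarely cause expensive searches.

**Proposition 5 (Number of reservoir searches).** *On an i.i.d. stream, for each $1\le\ell\le n$, the expected number of searches of reservoirs of size at least $\ell$ is $\tilde O(D^6n/\ell)$.*

*Proof.* Fix a block of size $N\ge\max(\ell,m)$, and condition on the stream up to its completion. Put $r=\min(N,\lfloor3KN/\ell\rfloor)$. Call a node *early* if its depth is at most $h$ and the samples of all its proper ancestors lie in $\{1,\dots,r\}$. In a balanced tree, each search being counted creates an early node.

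The block's queries lie on a random walk that is independent of the block's order. Apply Proposition 1 with $\epsilon=\beta/20$, conditionally on the set of the first $r$ functions. It partitions the queries into sets of $\delta_r$-diameter at most $\beta/2$. Since $K=\tilde O(D)$ and $1/\beta=\tilde O(D^2)$, the expected number of sets is

$$\tilde O(rD\beta^{-2})=\tilde O(D^6N/\ell).$$

Now fix the stream, the order and one such set $A$. Only the shifts remain random. For $j\le r$, the gap $g_j$ has constant sign on $A$. Since $\beta/2\le\ln(1+\beta)$, the integer $\kappa(g_j)$ takes at most two consecutive values on $A$. A shift separates these values with probability at most $1/K$.

Consider a node whose sample lies in $\{1,\dots,r\}$, and condition on all shifts at smaller depths. By Proposition 3 and the independence of the node's own shifts, the expected number of its children reached by $A$ is at most $(1+1/K)^m$. By induction, $A$ reaches at most $(1+1/K)^{mh}\le e$ early nodes at each depth in expectation. So the tree has $\tilde O(D^6N/\ell)$ early nodes in expectation.

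Any tree causes at most $n^2$ searches, so unbalanced trees contribute at most $n^{-18}$. Finally, the sizes of all blocks sum to at most $n(h+1)$. ∎

**Theorem 1 (Running time for every distribution).** *Let $x_1,\dots,x_n$ be i.i.d. from any distribution on $\mathbb Z^D\cap[-2^L,2^L]^D$, unknown to the algorithm. WalkSumm outputs the exact summary after every arrival, and its expected total number of operations is*

$$\tilde O(nkD^2+nD^8).$$

*Proof.* Exactness is Proposition 3. By Proposition 5, searches of reservoirs with size in $[\ell,2\ell)$ cost $\tilde O(\ell D^2\cdot D^6n/\ell)$ in expectation. Summing over powers of two $\ell\le n$ gives $\tilde O(nD^8)$.

Apart from searches, a query to a balanced tree evaluates $O(K)$ functions, at cost $\tilde O(D^2)$. We compute $\kappa$ by binary search in a table of $O(\Lambda/\beta)$ powers, and store children in search trees ordered by key. There are $O(nk\log n)$ queries, which gives $\tilde O(nkD^2)$.

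Initializing the roots costs $\tilde O(nD)$. Each of the at most $2n$ trees costs $\tilde O(n^3D^2)$ in the worst case, so unbalanced trees are negligible by Proposition 4. ∎

**Distribution drift.** Suppose the points are independent and their distribution changes arbitrarily at $\chi$ fixed, unknown times. Applying Proposition 1 separately to each stretch gives $\tilde O(nkD^2+(\chi+1)nD^8)$ for the same algorithm.

## 4 Comparison with Baselines

In this section, we examine when a single reservoir suffices and whether randomness of the stream is needed. The proofs are in Appendices A.3–A.5.

**Proposition 6 (Constantly many searches for regular densities).** *Let $D\ge3$. Consider an i.i.d. stream from a distribution with bounded support. Suppose that, near its mean, the distribution has a density bounded above and bounded away from zero. There is an exact single-reservoir algorithm of capacity $k+30$ whose expected number of searches over the entire infinite stream is finite.*

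The algorithm does not know the distribution, although the expectation depends on it and on $k$. The hypothesis includes uniform data on a cube. Some hypothesis is necessary, as the next result shows.

**Proposition 7 (Limits of a single reservoir).** *Let the points be i.i.d. uniform on $[0,1)$, either real or truncated to $L\ge\log_2n$ bits. Every exact single-reservoir algorithm with capacity $c\le n^{1/4}$ at times $t\ge n/2$ makes $\Omega(n/(c\log n)^2)$ searches in expectation.*

Thus Propositions 5 and 6 of Basu Roy Chowdhury et al. (2024), which give $O(D\log n)$ searches and size $O(k)$, cannot both hold for all bounded distributions. Their count omits searches caused by a full reservoir. Their size bound needs the search margin to be small relative to the $k$-th neighbour distance, and that distance can tend to zero faster than the margin.

**Proposition 8 (Adversarial streams).** *Under the randomized Orthogonal Vectors Hypothesis, no algorithm maintains exact summaries on all streams in expected time $n^{2-\eta}\,\mathrm{poly}(D,L)$ for a constant $\eta>0$, even when $k=1$.*

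## 5 Conclusion

Exact centroid summaries of every finite-precision i.i.d. stream can be maintained in time near-linear in its length and polynomial in its dimension. The result is theoretical, and we report no experiments. The factor $D^8$ is too large to predict a speedup at the dimensions of current sentence embeddings. Reducing it, removing the dependence on precision, and treating a fixed data set in random order remain open.

## References

- A. Abdelkader and D. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.
- P. Agarwal and J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica*, 1995.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- S. Basu Roy Chowdhury, N. Monath, K. A. Dubey, M. Zaheer, A. McCallum, A. Ahmed and S. Chaturvedi. Incremental extractive opinion summarization using cover trees. *TMLR*, 2024. arXiv:2401.08047.
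- I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- J. Bentley and J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- A. Beygelzimer, S. Kakade and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.
- K. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 1988.
- Y. Elkin and V. Kurlin. A new near-linear time algorithm for k-nearest neighbor search using a compressed cover tree. *ICML*, 2023.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.
- V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- D. Kane, S. Lovett and S. Moran. Generalized comparison trees for point-location problems. *ICALP*, 2018.
- H. Kaplan, E. Ramos and M. Sharir. The overlay of minimization diagrams in a randomized incremental construction. *Discrete Comput. Geom.* 45:371–382, 2011.
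- R. Karp, R. Motwani and P. Raghavan. Deferred data structuring. *SIAM J. Comput.*, 1988.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- S. Meiser. Point location in arrangements of hyperplanes. *Inf. Comput.*, 1993.
- S. Nutanong, R. Zhang, E. Tanin and L. Kulik. Analysis and evaluation of V\*-kNN: an efficient algorithm for moving kNN queries. *VLDB J.*, 2010.
- D. Radev, H. Jing, M. Styś and D. Tam. Centroid-based summarization of multiple documents. *Inf. Process. Manag.*, 2004.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

## A Theoretical Proofs

### A.1 Proof of Proposition 1

The proof uses three lemmas. Lemma 1 covers any plane with few small sets. Lemma 2 shows that the walk cannot concentrate on a few points of each planar lattice. Lemma 3 finds a time scale at which a random plane passes close to a given point of the walk. We then charge well-separated points of the walk to small sets in random planes.

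**Notation.** Write $\delta=\delta_r$. A *cell* is a set on which $(g_2,\dots,g_r)$ has a given vector of nonzero signs. These signs determine the minimizer of every prefix, so on a cell each $g_j$ equals an affine function $\bar g_j$. By induction on $j$, the cell is exactly the set where the $\bar g_j$ have the given signs. It is therefore an open convex polyhedron. For $z$ in the cell, define the seminorm

$$\|w\|_z=\max_j\left|\frac{\bar g_j(z+w)}{\bar g_j(z)}-1\right|.$$

For $|x|\le1/2$ we have $|\ln(1+x)|\le2|x|$ and $|e^x-1|\le2|x|$. So for $0\le\rho\le1/2$,

$$\|y-z\|_z\le\rho\ \Rightarrow\ \delta(y,z)\le2\rho,\qquad \delta(y,z)\le\rho\ \Rightarrow\ \|y-z\|_z\le2\rho. \tag{2}$$

Put $M=6n2^L$ and

$$\Omega=\{y\in[-M,M]^{D+1}:|g_j(y)|\ge1/2\text{ for }2\le j\le r\}.$$

Let $s^*$ be the power of two in $[n,2n)$. A *scale* is a number $s\in\{1,2,4,\dots,s^*\}$. Let $\nu_s$ be the law of the sum of $\sigma$ steps of the walk, where $\sigma$ is uniform on $\{0,\dots,s-1\}$.

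**Lemma 1 (Planar sections).** *Let $\Pi$ be a fixed two-dimensional affine plane containing an integer point. Then $\Omega\cap\Pi$ has a partition into $R(\Pi)$ parts of $\delta$-diameter at most $\epsilon$. Averaging over the order, and uniformly in $\Pi$,*

$$\mathbb E R(\Pi)\le R=O\!\left(r\Lambda\epsilon^{-2}(\Lambda+\ln(1/\epsilon))^2\right).$$

*Proof.* Assume $\Omega\cap\Pi$ is nonempty. Take a square in $\Pi$ of side $5M\sqrt{D+1}$ centred at one of its points. The square contains $\Omega\cap\Pi$ in its interior. On the square, all $|f_i-f_j|$ are at most some $U=2^{O(\Lambda)}$, with $U\geq 1$.

No difference $f_i-f_j$ with $i\ne j$ vanishes identically on $\Pi$, because $\Pi$ contains an integer point. So the closures of the sections of the cells tile the square by convex polygons. Let $F$ be their number.

Different cells have different sequences of prefix minimizers, so Fact 1 gives $\mathbb EF=O(r\log r)$. General position is not needed for this count. Indeed, choose a point in each section for each of the finitely many orders. A small enough perturbation of the functions preserves all gap signs at these points.

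Where polygon corners meet, their angles sum to $2\pi$ with at least three corners, to $\pi$ with at least two, or to $\pi/2$. So if there are $Y$ corners in total, then $\pi(Y-2F)\le2\pi Y/3$. Hence $Y\le6F$, and the polygons can be cut into at most $4F$ triangles.

In one triangle, use barycentric coordinates $\lambda_0,\lambda_1,\lambda_2$. Each $|g_j|$ has the form $\sum_i\lambda_ic_i$ with $0\le c_i\le U$. Put $\zeta=\epsilon/(24U)$. On $\Omega$,

$$|g_j|\le\sum_i(\lambda_i+\zeta)c_i\le(1+\epsilon/4)|g_j| . \tag{3}$$

Classify points by the index of their largest coordinate and by $\lfloor(20/\epsilon)\ln(\lambda_i+\zeta)\rfloor$ for the other two indices. This gives $O(\epsilon^{-2}\ln^2(1/\zeta))$ classes.

Within a class, each of the two smaller coordinates varies by at most $\epsilon/20$. The largest is at least $1/3$ and varies by at most $\epsilon/10$. So each of the three numbers $\ln(\lambda_i+\zeta)$ varies by at most $3\epsilon/10$. By (3), $\ln|g_j|$ varies by at most $\epsilon$ on the part of the class in $\Omega$. ∎

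Next, let $p_t$ be the law of $z_t$ and put $G=\sum_{0\le t<3n}p_t$. Its support lies in $[-M,M]^{D+1}$. For linearly independent integer vectors $u,v$, define

$$\Gamma(u,v)=\sum_{A\in\mathbb Z^{D+1}/(\mathbb Zu+\mathbb Zv)}\ \max_{x\in A}G(x).$$

For dependent $u,v$, put $\Gamma(u,v)=0$.

**Lemma 2 (Anti-concentration on planar lattices).** *If $u,v$ are independent with law $\nu_s$, then $\mathbb E\,\Gamma(u,v)=O(sD\Lambda^2)$.*

*Proof.* For nonnegative functions put $\operatorname{Hel}(a,b)=\sum_x(\sqrt{a(x)}-\sqrt{b(x)})^2$. By Cauchy–Schwarz, $\operatorname{Hel}(\sum a_t,\sum b_t)\le\sum\operatorname{Hel}(a_t,b_t)$. For probability distributions, $\operatorname{Hel}(a,b)\le\mathrm{KL}(a\|b)$. Define $\mathcal E(u)=\operatorname{Hel}(G(\cdot-u),G)$.

Let $H_t\le(D+1)\ln(2M+1)$ be the entropy of $p_t$, for $t<3n$. Condition on the number $\sigma$ of steps in $u$. Then $p_{t+\sigma}=\mathbb E_u\,p_t(\cdot-u)$, and so

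$$\mathbb E_u\,\mathrm{KL}\big(p_t(\cdot-u)\,\|\,p_{t+\sigma}\big)=H_{t+\sigma}-H_t .$$

In the two sums defining $\mathcal E(u)$, pair $p_t(\cdot-u)$ with $p_{t+\sigma}$ for $t<3n-\sigma$. Pair the remaining $2\sigma$ terms with zero. Telescoping gives

$$\mathbb E_u\,\mathcal E(u)\le2\sigma+\sum_{t<3n-\sigma}(H_{t+\sigma}-H_t)\le2\sigma+\sigma\max_{t<3n}H_t=O(sD\Lambda). \tag{4}$$

We now use a standard inequality. If $\psi:\mathbb Z^2\to\mathbb R$ vanishes outside $[-\rho,\rho]^2$, with $\rho\ge2$, then

$$\psi(0)^2\le C\ln\rho\sum_{x\sim y}(\psi(x)-\psi(y))^2,$$

where the sum runs over grid edges. This is Dirichlet's principle together with the $O(\log\rho)$ effective resistance from the origin to the outside of the box (Lyons & Peres, 2016, Chapter 2).

Let $u,v$ be linearly independent, and let $x_0$ maximize $G$ on a coset that meets its support. Take $\psi(a,b)=\sqrt{G(x_0+au+bv)}$. We have $\|u\|_\infty,\|v\|_\infty\le M$, and some $2\times2$ minor of $(u,v)$ is a nonzero integer. By Cramer's rule, $\psi$ vanishes outside $[-4M^2,4M^2]^2$. Summing the inequality over cosets gives

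$$\Gamma(u,v)\le O(\Lambda)\,(\mathcal E(u)+\mathcal E(v)).$$

Now apply (4). ∎

For a seminorm $\|\cdot\|$, write $w\preceq u$ if $\|w+au\|\le\epsilon$ for some $a\in[-1,1]$. Put

$$\theta(u,v)=\min\{\|au+bv\|:\max(|a|,|b|)=1\}.$$

Then $\theta(u,v)\le\epsilon$ exactly when $u\preceq v$ or $v\preceq u$.

**Lemma 3 (Choice of scale).** *Every seminorm has a scale $s$ with the following property. If $w,u,v$ are independent with law $\nu_s$, then with probability at least $1/384$,*

$$w\preceq u\qquad\text{and, if }s<s^*,\qquad\theta(u,v)>\epsilon/2. \tag{5}$$

*Proof.* Let $\alpha_s=\Pr[\theta(u,v)\le\epsilon]$. Then $\alpha_1=1$. Since $\nu_{2s}\ge\nu_s/2$ pointwise, $\alpha_{2s}\ge\alpha_s/4$. Choose the first scale with $\alpha_s\le1/2$, or $s^*$ if there is none. In either case $\alpha_s\ge1/8$. By symmetry $\Pr[w\preceq u]\ge1/16$, which settles the case $s=s^*$.

Otherwise draw $y_1,\dots,y_4$ independently from $\nu_s$. With probability at least $1/16$,

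$$\theta(y_1,y_2)\le\epsilon<\theta(y_3,y_4).$$

We claim that on this event some ordered triple with distinct indices satisfies (5). We may assume $y_1\preceq y_2$. There are three cases.

- If $\theta(y_2,y_j)>\epsilon/2$ for some $j\in\{3,4\}$, take $(y_1,y_2,y_j)$.
- If $y_2\preceq y_3$, take $(y_2,y_3,y_4)$. If $y_2\preceq y_4$, take $(y_2,y_4,y_3)$.
- Otherwise there are $a,b\in[-1,1]$ with $\|y_3+ay_2\|\le\epsilon/2$ and $\|y_4+by_2\|\le\epsilon/2$. Then $\|by_3-ay_4\|\le\epsilon\max(|a|,|b|)$. If $(a,b)\ne(0,0)$, this contradicts $\theta(y_3,y_4)>\epsilon$. If $a=b=0$, then $\|y_3\|\le\epsilon/2$ gives the same contradiction.

The $24$ ordered triples have the same law, so each satisfies (5) with probability at least $1/384$. ∎

**Completing the proof.** For each order and each plane containing an integer point, fix a partition as in Lemma 1. Going forward in time, call $\tau\in\{0,\dots,n-1\}$ *fresh* if $\delta(z_\tau,z_{\tau'})>5\epsilon$ for every earlier fresh $\tau'$. The balls of radius $5\epsilon$ about the fresh points cover $z_0,\dots,z_{n-1}$, so it suffices to count fresh times.

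Give $\tau$ the scale that Lemma 3 assigns to $\|\cdot\|_{z_\tau}$. Let $F_s$ be the number of fresh times of scale $s$.

Fix $s$, and draw $u,v\sim\nu_s$ independently of each other, of the walk and of the order. Call $(\tau,t)$ *successful* if $\tau$ is fresh of scale $s$, $\tau\le t<\tau+s$, and $(z_t-z_\tau,u,v)$ satisfies (5) for $\|\cdot\|_{z_\tau}$. Note that $t<3n$. Given the order, freshness and scale are determined by $z_0,\dots,z_\tau$. The later increments are independent of these, so Lemma 3 gives

$$\mathbb E[\#\text{ successful pairs}]\ge\frac{s}{384}\,\mathbb EF_s. \tag{6}$$

Let $E$ be a two-dimensional subspace containing $u$ and $v$, chosen as a function of $(u,v)$. For a successful pair, choose $y\in z_t+[-1,1]u$ with $\|y-z_\tau\|_{z_\tau}\le\epsilon$. By (2), $\delta(y,z_\tau)\le2\epsilon$. The gaps at $z_\tau$ are nonzero integers, and $\|y\|_\infty\le4n2^L+2n2^L=M$. Hence $y\in\Omega$.

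Charge $(\tau,t)$ to $(t,P)$, where $P$ is the part containing $y$ in the partition for the plane $z_t+E$. This charging is injective. Two fresh times charged to the same $(t,P)$ would give points at distance at most $2\epsilon+\epsilon+2\epsilon=5\epsilon$.

*Case $s=s^*$.* There are at most $\sum_{t<3n}R(z_t+E)$ charges. These planes are independent of the order, so the expectation is at most $3nR$. Since $s^*\ge n$, (6) gives $\mathbb EF_{s^*}=O(R)$.

*Case $s<s^*$.* Success forces $u,v$ to be linearly independent. Use them as coordinate vectors on each plane parallel to $E$. Call a part *narrow* if its $\ell_\infty$-diameter in these coordinates is at most $24$.

Every charged part $P$ is narrow. Its points are within $\delta$-distance $3\epsilon$ of $z_\tau$. By (2), a difference $au+bv$ of two of them has seminorm at most $12\epsilon$. Since $\theta(u,v)>\epsilon/2$, we get $\max(|a|,|b|)\le24$.

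For an integer point $x$, let $W(x)$ count the narrow parts of $x+E$ that meet the segment $x+[-1,1]u$. There are at most $\sum_{t<3n}W(z_t)$ charges. The function $W$ depends only on the order and on $u,v$.

A narrow part is counted by at most $27\cdot25=675$ points of any coset $A$ of $\mathbb Zu+\mathbb Zv$. Averaging over the walk therefore gives

$$\mathbb E_{\rm walk}\sum_{t<3n}W(z_t)=\sum_xG(x)W(x)\le675\sum_AR(A+E)\max_{x\in A}G(x).$$

The function $G$ does not depend on the order. Averaging over the order bounds the right side by $675R\,\Gamma(u,v)$. By Lemma 2, averaging over $u,v$ gives $O(sRD\Lambda^2)$. The factor $s$ cancels in (6), so $\mathbb EF_s=O(RD\Lambda^2)$.

Summing over the $O(\Lambda)$ scales proves Proposition 1. ∎

### A.2 Proof of Proposition 4

Fix the stream, and hence the block's queries. Draw the shifts in advance for every possible sequence of keys, and fix them too. Only the order remains random.

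Follow one query along its path $V_0,V_1,\dots$. Let $V_j$ have reservoir $\mathcal R_j$ of size $\ell_j$. If it is internal, let $Q_j$ be its sample and $\rho_j$ the last position of $Q_j$. Put $\rho_{-1}=1$. Here we regard reservoirs as sets of functions.

Reveal the first function of the order, and then the members of $Q_0,Q_1,\dots$ with their positions. The information revealed before $Q_j$ determines which queries reach $V_j$. It therefore determines the query that created $V_j$, and the set $\mathcal R_j$.

Given this information, the positions of $\mathcal R_j$ form a uniformly random injection into $\{\rho_{j-1}+1,\dots,N\}$. This follows by induction. After the first $m$ members are revealed, the others are uniformly placed after $\rho_j$, and $\mathcal R_{j+1}$ is a determined subset of them. In particular, $Q_j$ is a uniform $m$-subset of $\mathcal R_j$.

*Halving.* There are at most $n^2(n+1)^{D+2}\le n^{3(D+2)}$ triples $(p,i,J)$ in which $p$ is a query. A fixed triple that certifies fewer than half of $\mathcal R_j$ certifies all of $Q_j$ with probability at most $2^{-m}\le n^{-27(D+2)}$. The triple actually used certifies all of $Q_j$. Hence $\ell_{j+1}>\ell_j/2$ has probability at most $n^{-72}$.

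*Positions.* Consider the $\lceil2mN/\ell_j\rceil$ positions after $\rho_{j-1}$. If that many remain, the number of them occupied by $\mathcal R_j$ is hypergeometric with mean at least $2m$. The Chernoff bound gives

$$\Pr\big[\rho_j-\rho_{j-1}>\lceil2mN/\ell_j\rceil\big]\le e^{-m/4}\le n^{-30}.$$

If fewer positions remain, this event is impossible.

Take a union bound over at most $n$ queries and $n$ depths. With probability at least $1-n^{-20}$, neither failure ever occurs. Then every internal node has $m<\ell_j\le N2^{-j}$, so $j<h$. Moreover,

$$\rho_j\le1+h\,(2mN/\ell_j+1)\le3KN/\ell_j .$$

Every node lies on the path of some query, so the tree is balanced. ∎

### A.3 Proof of Proposition 6

Put $c=k+30$. The algorithm keeps some past centroids as *anchors*, starting with $\mu_1$. Every point outside the reservoir is assigned to an anchor. For each anchor $a$ it stores $\rho_a$, the least distance from $a$ to an assigned point, or $\infty$ if there is none. At step $t$:

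1. If $t$ is a power of two, add $\mu_t$ as an anchor.
2. Admit $x_t$. If there are now $c+1$ points, evict the one farthest from the newest anchor and assign it to that anchor.
3. If $t>c$, test whether the $k$-th smallest distance from $\mu_t$ in the reservoir is less than $\rho_a-\|\mu_t-a\|$ for every anchor $a$.
4. If the test fails, search. Keep the $c$ points nearest to $\mu_t$, make $\mu_t$ the only anchor, and assign all other points to it.

By the triangle inequality, the reservoir then contains $\mathbf S_t$.

Let $\mu$ be the true mean and $\Delta_t=\sup_{s\ge t/2}\|\mu_s-\mu\|$. Let $d_j(t)$ be the $j$-th smallest distance to $\mu$ among the first $t$ points. Call $t$ *bad* if $t\le c$ or $d_{c+1}(t)-d_k(t)\le4\Delta_t$. Let $T$ be the supremum of the bad times.

We claim that at most one search occurs after $T$. Following such a search, each excluded point $x$ was assigned to its anchor $a$ at some time $s>T$. The anchor is a centroid from a time in $[s/2,s]$, so $\|a-\mu\|\le\Delta_s$. At time $s$, at least $c$ other points were as close to $a$ as $x$. Therefore

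$$\|x-a\|\ge d_{c+1}(s)-\Delta_s>d_k(s)+3\Delta_s .$$

For $t\ge s$ this gives $\|x-\mu\|>d_k(t)$. So the $k$ points nearest to $\mu$ are all in the reservoir at time $t$. Their distances from $\mu_t$ are at most

$$d_k(s)+\Delta_s<\|x-a\|-2\Delta_s\le\|x-a\|-\|\mu_t-a\|.$$

The test thus always succeeds, and the total number of searches is at most $T+1$.

It remains to show $\mathbb ET<\infty$. Constants may now depend on $k$ and the distribution. Put $e_t=C\sqrt{\ln t/t}$ and $r_t=C(\ln t/t)^{1/D}$, with $C$ large. Hoeffding's inequality, summed over coordinates and over $s\ge t/2$, gives $\Pr[\Delta_t>e_t]=O(t^{-3})$. The lower density bound and the Chernoff bound give $\Pr[d_k(t)>r_t]=O(t^{-3})$.

If neither event occurs and $t>c$ is bad, then $32$ points lie in one of the shells

$$\{x:4ie_t\le\|x-\mu\|\le4(i+2)e_t\},\qquad i=0,1,\dots,\lfloor r_t/(4e_t)\rfloor.$$

There are $O(\sqrt t)$ shells. Since $D\ge3$, for large $t$ each has probability $O(r_t^{D-1}e_t)=O((\ln t/t)^{7/6})$. So this last event has probability

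$$O\!\left(\sqrt t\,\big(t^{-1/6}\ln^{7/6}t\big)^{32}\right)=O(t^{-3}).$$

Hence $\mathbb ET\le\sum_tt\Pr[t\text{ is bad}]<\infty$. ∎

### A.4 Proof of Proposition 7

Let $n$ be large. Cut $[0,1)$ into dyadic bins of length $\gamma\in[6\ln n/n,12\ln n/n)$. Each bin has probability $\gamma$, with or without truncation. Put $j=c+20$ and $w=\lceil C(j\ln n)^2\rceil$, for a large absolute constant $C$. With probability $1-o(1)$, both of the following hold.

- Every bin contains one of the first $\lceil n/2\rceil$ points. This fails with probability at most $ne^{-\gamma n/2}\le n^{-2}$.
- No run of $3j$ consecutive bins receives $20$ points during $w$ consecutive steps. Since $3j\gamma w\le n^{-1/5}$, this fails with probability at most $n^2(3j\gamma w)^{20}\le n^{-2}$.

Consider a window $(t,t+w]$ with $n/2\le t\le n-w$. We have

$$\mu_{t+w}-\mu_t=\frac{x_{t+1}+\dots+x_{t+w}-w\mu_t}{t+w}.$$

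Condition on the first $t$ points. Since $(3j+2)\gamma n=O(j\ln n)$, the Berry–Esseen theorem shows that, for $C$ large, this displacement has absolute value at least $(3j+2)\gamma$ with probability at least $1/2$. The centroid moves by at most $2/n<\gamma$ per step, so it then visits each of $3j$ consecutive bins.

Split these bins into $j$ triples, and suppose the two events above hold. When the centroid is in the middle bin of a triple, its nearest point lies in that triple. So $j$ distinct points from these bins are output during $[t,t+w]$. At most $c$ of them were in the reservoir at time $t$, and at most $19$ arrived in the window. A search must therefore occur in the window.

Each of $\Omega(n/w)$ disjoint windows thus contains a search with probability at least $1/2-o(1)$. ∎

### A.5 Proof of Proposition 8

The Orthogonal Vectors problem asks whether two sets $A,B\subseteq\{0,1\}^d$ of size $N$ contain $a\in A$ and $b\in B$ with $\langle a,b\rangle=0$. The hypothesis excludes randomized time $N^{2-\eta}\mathrm{poly}(d)$ for every $\eta>0$; see Williams (2005) for its relation to satisfiability. We use the usual encoding of inner products as distances, and may assume $N\ge10d$.

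Insert $\bar a=(a,\mathbf1-a,0)$ for each $a\in A$, and then insert $-\sum_a\bar a$. For each $b\in B$, insert $y_b=(-b,\mathbf0,2d)$ followed by $-y_b$.

When $y_b$ arrives at time $t$, the centroid is $y_b/t$, of norm at most $0.3$. Every $\bar a$ has norm $\sqrt d$, and every other point has norm at least $2\sqrt d$. So the nearest point is some $\bar a$. It minimizes $\langle a,b\rangle$, because

$$\|\bar a-y_b/t\|^2=d+2\langle a,b\rangle/t+\|y_b\|^2/t^2 .$$

The summaries therefore decide the instance, with $n=3N+1$, $D=2d+1$ and $L=O(\log N)$. ∎

## B Additional Related Work

**Exact Search.** Worst-case range searching structures give total time $n^{2-\Theta(1/D)}$ for large fixed $D$ (Agarwal & Matoušek, 1995). Our tree follows the sample-and-prune scheme of Clarkson (1988) and Meiser (1993), whose fully built structures have size $n^{\Theta(D)}$. Inferring signs from approximate ratios of sampled values appears in Kane et al. (2018) and Hopkins et al. (2020). Building a structure on demand goes back to Karp et al. (1988), and dyadic blocks to Bentley & Saxe (1980). Our contribution is a tree of which a random walk provably builds only a near-linear part.

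**Moving Queries.** Keeping extra neighbours together with a region of validity is standard for moving nearest neighbour queries (Nutanong et al., 2010). The algorithm in Proposition 6 is a variant of this idea and of CoverSumm.

**Convex Geometry and Random Walks.** On a cell, $\delta_r$ is a Thompson-type metric, and the unit balls of $\|\cdot\|_z$ are Macbeath regions. Abdelkader & Mount (2018) use related coverings for convex approximation. Controlling translates of a walk's law through entropy increments is the method of Kaimanovich & Vershik (1983); see Benjamini et al. (2015) for a quantitative form. Lemma 2 combines that method with the resistance of the planar grid.
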